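# The Price of Frugality in Resource Allocation with Semi-Bandit Feedback

Claude

*Autonomous unpublished manuscript*

## Abstract

In the allocation problem of Lattimore, Crammer and Szepesvári, the chance that a job completes grows linearly with its resources up to an unknown cut-off, and anything beyond the cut-off is wasted. Their algorithm wastes nothing with high probability and has regret $O(\log^2 n)$. The algorithm of Dagan and Crammer has regret $O(\log n)$ but overshoots by design. We find the trade-off between regret and waste, including the leading constant. If the probability of any waste, or the expected total waste, must be at most $\delta$, then the optimal regret is asymptotically
$$\frac{6}{\pi^2-6}\,C(\nu)\,\log n\,\log\frac{\log n}{\delta},$$
where $C(\nu)$ is an explicit weighted count of the jobs that the optimal allocation serves in full. This holds over a wide range of $\delta$, on all but a vanishing fraction of instances. The upper bound comes from a new likelihood-ratio algorithm.

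## 1 INTRODUCTION

A learner has one unit of a resource to share among $K$ jobs in each of $n$ time-steps. If job $k$ receives $M_{k,t}$ at time-step $t$, it completes with probability $\min\{1,M_{k,t}/\nu_k\}$. The cut-offs $\nu_k$ are unknown. The learner sees which jobs complete and wants as many completions as possible.

Lattimore et al. (2014) introduced this problem, proved a regret bound of $O(\log^2 n)$, and asked whether one logarithm could be removed. Dagan and Crammer (2018) removed it and showed that order $\log n$ is optimal. But a second guarantee was lost along the way. With probability at least $1-1/(nK)$, the first algorithm never gives any job more than it can use. The second searches for each cut-off by stepping past it.

This matters when surplus has a cost of its own, or when the cut-off is a limit that should not be crossed. It is also a demanding guarantee, since an overshoot produces the same feedback as a perfect allocation. We therefore ask: *how much regret does it cost not to waste resources?*

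Let $\delta$ bound either the probability of any waste or the expected total waste, and put
$$L=\log\frac{\log n}{\delta},\qquad \kappa=\frac{1}{\pi^2/6-1}=1.5505\ldots$$
The main contribution is an algorithm with regret at most $(\kappa C(\nu)+o(1))L\log n$ (Theorem 1) and a matching lower bound (Theorem 5). The two agree whenever $L\to\infty$ and $L=n^{o(1)}$, with $\delta\to0$ in the case of a probability constraint. Three consequences stand out.

- If waste is allowed with probability $n^{-a}$, the optimal regret is asymptotically $a\kappa C(\nu)\log^2n$. So the second logarithm of Lattimore et al. is forced on every algorithm that shares their guarantee.
- If the expected waste must be at most a constant, the optimal regret is asymptotically $\kappa C(\nu)\log n\log\log n$.
- Regret $O(\log n)$ on all instances requires worst-case expected waste $\Omega(\log n)$.

The constant arises because the learner must rule out a continuum of smaller cut-offs, and each failed job is evidence against all of them at once. Both bounds follow by integrating this evidence over the logarithm of the distance to the true cut-off.

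The closest result we know in another model is that of Jia et al. (2023). They show that requiring prices to decrease raises the regret of certain pricing problems from order $\log n$ to order $\log^2 n$. Their revenue is smooth at its maximum and their bounds match up to constant factors. Constraints on overshooting also go back to work on dose finding (Eichhorn and Zacks, 1973). Other variants of the allocation problem change the resources or the feedback (Lattimore et al., 2015; Verma et al., 2019; Bachoc et al., 2025). To our knowledge the trade-off studied here has not been considered.

## 2 PRELIMINARIES

At time-step $t$ the learner picks $M_{k,t}\ge0$ with $\sum_kM_{k,t}\le1$. It then observes conditionally independent outcomes $X_{k,t}\in\{0,1\}$, where a failure $X_{k,t}=0$ has probability
$$p_{k,t}=(1-M_{k,t}/\nu_k)_+ .$$
Let $F_k=\mathbb E\sum_{t\le n}p_{k,t}$ be the expected number of failures of job $k$. The learner may randomise. It knows $n\ge3$ and a number $\nu_0>0$ with $\nu\in[\nu_0,\infty)^K$. Such a bound is needed here, since otherwise every positive first allocation overshoots some cut-off. Ties between cut-offs are allowed.

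The optimal allocation fills the jobs from the smallest cut-off upwards. Let $\ell$ be the number that it fills, and let $\nu_*$ be the $(\ell+1)$th smallest cut-off, with $\nu_*=\infty$ if $\ell=K$. Define
$$C(\nu)=\sum_{k=1}^K\Big(1-\frac{\nu_k}{\nu_*}\Big)_+,\qquad \mathcal K=\{k:\nu_k\le\nu_*\}.$$
The optimal reward per step is $C(\nu)+1/\nu_*$. The regret is $R_n=\mathbb E\sum_tr_t$, where $r_t=C(\nu)+1/\nu_*-\sum_k(1-p_{k,t})$. Writing $\tilde M_{k,t}=\min\{M_{k,t},\nu_k\}=\nu_k(1-p_{k,t})$ gives
$$r_t=\sum_{k\in\mathcal K}\Big(1-\frac{\nu_k}{\nu_*}\Big)p_{k,t}+\frac1{\nu_*}\Big(1-\sum_{k\in\mathcal K}\tilde M_{k,t}\Big)-\sum_{k\notin\mathcal K}\frac{\tilde M_{k,t}}{\nu_k}.$$
The last sum lies between zero and the middle term, so
$$0\le R_n-\sum_{k}\Big(1-\frac{\nu_k}{\nu_*}\Big)_+F_k\le\frac1{\nu_*}\,\mathbb E\sum_t\Big(1-\sum_{k\in\mathcal K}\tilde M_{k,t}\Big).\tag{1}$$

The total relative *waste* is
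$$Z=\sum_{t=1}^n\sum_{k=1}^K(M_{k,t}/\nu_k-1)_+ .$$
An algorithm is *$\delta$-frugal in probability* if $\mathbb P\{Z>0\}\le\delta$ for every $\nu\in[\nu_0,\infty)^K$. It is *$\delta$-frugal in mean* if $\mathbb EZ\le\delta$ for every such $\nu$. In the second definition $\delta$ may exceed one. We write $H=\sum_{t\le n}1/t$.

## 3 OVERVIEW OF ALGORITHM

Consider one job and omit its index. To test a candidate cut-off $x\ge\nu_0$, imagine a gambler who at each step stakes a fraction $z\in(0,1)$ of her wealth on a failure, at odds that would be fair if $\nu=x$. Her wealth is
$$W_t(x,z)=\prod_{s\le t:\,X_s=1}(1-z)\prod_{s\le t:\,X_s=0}\Big(1+\frac{zM_s}{(x-M_s)_+}\Big),$$
with division by zero giving $\infty$. As long as all allocations are at most $x$, this is the likelihood ratio of the cut-off $x/(1-z)$ against $x$. Confidence sequences of this kind are standard (Robbins, 1970; Waudby-Smith and Ramdas, 2024).

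For a threshold $A\ge3$, define
$$b_t=\min\{x\ge\nu_0:\ W_t(x,z)\le e^A\text{ for all }z\in[1/n,1)\}.$$
The minimum exists because $W_t$ is continuous and non-increasing in $x$ as a map into $(0,\infty]$, and is at most $2$ for all $z$ when $x$ is large.

Let $m_t$ be the maximum of $\nu_0$ and all allocations that have failed up to time $t$. Then $m_t\le b_t$, and $m_t\le\nu$ almost surely. With $B=\sqrt A$, the *demand* of the job is
$$D_t=\min\{b_{t-1},\ (1+B/t)\,m_{t-1}\}.\tag{2}$$
The second term is essentially the step of Dagan and Crammer (2018), used here as a cap. We take no running maximum of $b_t$. It can fall after successes, which lets the algorithm recover from an overshoot.

Demands are served in an optimistic order, as in Lattimore et al. (2014). Like Dagan and Crammer, we use a separate estimate for the ordering. Let $S_{k,t}=\sum_{s\le t}X_{k,s}$ and $N_{k,t}=\sum_{s\le t}M_{k,s}$. Set $c=\log(2n^2)$ and
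$$U_{k,t}=\frac{S_{k,t}+g(N_{k,t})}{N_{k,t}},\qquad g(N)=2\sqrt{cN/\nu_0}+c+BH,$$
with $U_{k,t}=\infty$ when $N_{k,t}=0$.

> **Algorithm 1: Frugal Allocation**
>
> **Input:** $n$, $K$, $\nu_0$, $A$. For $t=1,\dots,n$:
> 1. Compute each demand $D_{k,t}$ by (2).
> 2. Order the jobs by decreasing $U_{k,t-1}$, breaking ties by index.
> 3. In that order, let $M_{k,t}$ be the smaller of $D_{k,t}$ and the remaining budget.
> 4. Observe the outcomes and update $b_{k,t}$, $m_{k,t}$ and $U_{k,t}$.

**Remark.** The wealth depends only on the number of successes and the list of failed allocations. Its logarithm is concave in $z$ and monotone in $x$, so $b_t$ can be computed by nested one-dimensional searches.

## 4 UPPER BOUNDS ON THE REGRET

The coefficient $C(\nu)$ is easiest to understand in three cases.

**Case 1: No job can be filled.** Here $C(\nu)=0$. Overshooting is impossible, so frugality is free.

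**Case 2: Every job can be filled.** Here $C(\nu)=K$. Each failure costs one unit of regret.

**Case 3: Some jobs can be filled.** Resources withheld from an easy job $k$ can be passed to the marginal job, where they earn $1/\nu_*$ per unit. A failure of job $k$ therefore costs only $1-\nu_k/\nu_*$.

In this section and the next two, implied constants and the meaning of "large" depend only on $K$, $\nu$ and $\nu_0$.

**Theorem 1.** *For every $\nu\in[\nu_0,\infty)^K$ and $A\ge 3$, Algorithm 1 satisfies*
$$\max\{\mathbb P\{Z>0\},\ \mathbb EZ\}\le 11KAe^{-A}\log n .$$
*If $A$ and $n$ are large, then also*
$$R_n\le\kappa\,C(\nu)\,A\log n+O(\sqrt A\log n+A).$$

Take $A=L+2\log L$. For large $L$ the algorithm is then $\delta$-frugal in both senses, and
$$R_n\le\kappa\,C(\nu)\,L\log n+O(\sqrt L\log n+L).$$
No inverse gap appears in the leading term. For $\nu=(0.4,0.6)$ and $\delta=1/(2n)$, that term is about $3.1\log^2n$. Lattimore et al. measured about $45\log^2n$ for their method on this instance, although at finite horizons, where our lower-order terms may matter.

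We first analyse the waste and the failures of a single job. We then show that competition for the budget affects only the lower-order terms.

## 5 ESTIMATION

Fix one job with cut-off $\nu$ and write $\eta=\nu/\nu_0$. In this section the allocations may be any predictable sequence with $0\le M_t\le D_t$. Conditional expectations are taken just before $X_t$ is revealed.

**Theorem 2.** *Both $\mathbb P\{\exists t\le n:M_t>\nu\}$ and $\mathbb E\sum_t(M_t/\nu-1)_+$ are at most $11Ae^{-A}\log n$.*

*Proof.* Let $x=(1+w)\nu$ with $w\ge0$, let $z\in(0,1)$, and put $\gamma=\max\{1,w/z\}$. We claim that $W_t(x,z)^\gamma$ is a supermartingale.

If $M_t\ge\nu$, the job succeeds and the process is multiplied by $(1-z)^\gamma\le1-z$. If $M_t<\nu$, it is multiplied by $(1+z\xi)^\gamma$, where
$$\xi=\frac{1-X_t}{1-M_t/x}-1 .$$
The conditional mean of $\xi$ is at most zero, which settles the case $\gamma=1$. For $\gamma=w/z$, note that $1-w\xi$ equals $x/\nu$ on a success and $(1-M_t/\nu)/(1-M_t/x)$ on a failure. Hence $1/(1-w\xi)$ is positive with conditional mean one. The claim follows from $(1+z\xi)^{w/z}\le e^{w\xi}\le1/(1-w\xi)$.

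Summing the expected decrements of the supermartingale also gives
$$\mathbb E\sum_t\mathbf 1\{M_t\ge\nu\}\,W_{t-1}(x,z)^\gamma\le1/z.\tag{3}$$

Let $\mathcal Z=\{e^{-j/A}:1\le j\le\lceil A\log n\rceil\}$. If $M_t>x$, then $b_{t-1}>x$, so $\log W_{t-1}(x,z')>A$ for some $z'\in[1/n,1)$. Choose $z\in\mathcal Z\cap[e^{-1/A}z',z']$. Since $\log W_{t-1}(x,\cdot)$ is concave and vanishes at zero,
$$\log W_{t-1}(x,z)>e^{-1/A}A\ge A-1.\tag{4}$$
With $w=0$, Ville's inequality and a union bound show that the probability of an overshoot is at most $|\mathcal Z|e^{1-A}$. For the mean, (3) and (4) give
$$\begin{aligned}\mathbb E\sum_t(M_t/\nu-1)_+&=\int_0^\infty\mathbb E\,\#\{t:M_t>(1+w)\nu\}\,dw\\&\le\sum_{z\in\mathcal Z}\int_0^\infty e^{-(A-1)\max\{1,w/z\}}\frac{dw}z\le2|\mathcal Z|e^{1-A}.\end{aligned}$$
Finally, $2e|\mathcal Z|\le11A\log n$. ∎

We turn to the failures. Call the job *short* at time $t$ if $M_t<D_t$, and let $F_{\rm short}=\mathbb E\sum_tp_t\mathbf 1\{M_t<D_t\}$. The first result below is the source of the constant $\kappa$. The second is a coarser bound, needed to show that little of the budget lies idle.

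**Theorem 3.** *For large $A$, we have $F\le\kappa A\log n+O(\sqrt A\log n+A+F_{\rm short})$.*

**Theorem 4.** *Fix $\rho\in(0,1)$ and let $n\ge1/\rho$. The expected number of steps with $M_t=b_{t-1}\le(1-\rho)\nu$ is $O(A)$, where the constant may also depend on $\rho$.*

*Proof of Theorem 3.* Put $u_t=\nu/M_t-1$, so that $p_t=u_t/(1+u_t)$ when $0<M_t\le\nu$. For $0<v\le\eta-1$, define
$$h_t(v)=\log W_t\Big(\frac\nu{1+v},\frac v{1+v}\Big),$$
and set $h_t(v)=\infty$ for $v>\eta-1$. By direct substitution:

- a success adds $-\log(1+v)$ to $h(v)$;
- a failure adds $-\log(1-v/u_t)$ if $v<u_t$, and $\infty$ otherwise.

Thus $h_t$ is convex, with $h_t(0)=0$. Also $h_t(v)=\infty$ for $v>\nu/m_t-1$. We track the potential
$$\Psi_t=\int_{2/n}^{\eta}\min\{h_t(v),A\}\,\frac{dv}v .$$
It satisfies $\Psi_0\ge0$ and $\Psi_n\le A\log(\eta n)$, and no failure decreases it.

*Successes.* Since $\log(1+v)\le v$, a success lowers $\Psi$ by at most $\nu/m_{t-1}-1$. By (2), the conditional expected loss is at most
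$$(1-p_t)\Big(\frac\nu{m_{t-1}}-1\Big)=p_t+\frac{\min\{M_t,\nu\}}{m_{t-1}}-1\le p_t+\frac Bt.\tag{5}$$

*Failures at the confidence bound.* Let $\varepsilon=(\log A)/A$ and $G=\operatorname{Li}_2(1-\varepsilon)$, where $\operatorname{Li}_2$ is the dilogarithm (Appendix A). We claim that a failure with $M_t=b_{t-1}<\nu$ raises $\Psi$ by at least $G-4/(nu_t)$.

If $(1-\varepsilon)u_t\le2/n$, this amount is negative by $\operatorname{Li}_2(y)\le\pi^2y/6$, and there is nothing to prove. Otherwise $u_t/(1+u_t)\ge1/n$, so the definition of $b_{t-1}$ gives $h_{t-1}(u_t)\le A$. By convexity, for $v\le(1-\varepsilon)u_t$,
$$h_t(v)\le(1-\varepsilon)A+\log(1/\varepsilon)\le A .$$
The truncation is therefore inactive on this range, and the increase is at least
$$\int_{2/n}^{(1-\varepsilon)u_t}-\log\Big(1-\frac v{u_t}\Big)\frac{dv}v=G-\operatorname{Li}_2\Big(\frac2{nu_t}\Big)\ge G-\frac4{nu_t}.$$
This proves the claim. As $p_t\le u_t$, the conditional expected gain is at least $Gp_t-4/n$.

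Let $F_b=\mathbb E\sum_tp_t\mathbf 1\{M_t=b_{t-1}\}$. Summing the gains and the losses (5) yields
$$GF_b-F\le A\log(\eta n)+BH+4.\tag{6}$$

*Failures at the cap.* Let $F_{\rm cap}$ be the expected number of failures with $M_t=(1+B/t)m_{t-1}$. The sequence $\phi_t=1-m_t/\nu$ is non-negative and non-increasing, and such a failure lowers it by at least $B/(\eta t)$. Moreover $\phi_{t-1}\le p_t+B/t$ by (2). Summation by parts gives
$$\frac B\eta F_{\rm cap}\le\mathbb E\sum_tt(\phi_{t-1}-\phi_t)\le\mathbb E\sum_t\phi_{t-1}\le F+BH.\tag{7}$$

Now $F\le F_b+F_{\rm cap}+F_{\rm short}$ and $G\le2$. Combining (6) and (7),
$$\Big(G-1-\frac{2\eta}B\Big)F\le A\log(\eta n)+(B+2\eta)H+4+2F_{\rm short}.$$
By Appendix A, the factor on the left is $\pi^2/6-1-O(1/\sqrt A)$. Dividing by it completes the proof. ∎

*Proof of Theorem 4.* Let $x=(1-\rho)\nu$. We may assume $x\ge\nu_0$, since otherwise no step is counted. Put $y_t=1/W_t(x,\rho)$ and $\psi_t=\log(y_t+e^{-A})$. Then $\psi_0\le1$ and $\psi_n\ge-A$.

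Suppose $M_t\le x$. Then $y$ is multiplied by the likelihood ratio of $\mathrm{Bernoulli}(q')$ against $\mathrm{Bernoulli}(q)$, where $q'=M_t/x$ and $q=M_t/\nu$. Let $\alpha=y_{t-1}/(y_{t-1}+e^{-A})$, and write $\operatorname{kl}$ for the Bernoulli relative entropy. The conditional drift of $\psi$ is
$$-\operatorname{kl}\big(q,(1-\alpha)q+\alpha q'\big)\le-2\alpha^2(q'-q)^2\le0,$$
by Pinsker's inequality. In a counted step, $b_{t-1}\le x$ gives $\alpha\ge1/2$, and $M_t\ge\nu_0$ gives $q'-q\ge\rho/\eta$. The drift is then at most $-\rho^2/(2\eta^2)$.

Suppose $M_t>x$. If $m_{t-1}>x$, then $y$ is zero and stays zero. Otherwise $\psi$ rises by at most $\log\frac1{1-\rho}$. In a step with $m_{t-1}\le x<M_t$ and $t>2B/\rho$, the cap gives $M_t\le(1-\rho/2)\nu$. The job then fails with probability at least $\rho/2$, after which $m>x$ for good. So the expected number of steps with $m_{t-1}\le x<M_t$ is at most $2(B+1)/\rho$.

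Summing the drifts bounds the expected count by
$$\frac{2\eta^2}{\rho^2}\Big(A+1+\frac{2(B+1)}\rho\log\frac1{1-\rho}\Big)=O(A).\qquad∎$$

## 6 PROOF OF THEOREM 1

The bounds on the waste follow by summing Theorem 2 over the jobs. For the regret, note first that the cap gives $(M_{k,t}-m_{k,t-1})_+\le M_{k,t}B/t$. Hence
$$\sum_k(M_{k,t}-\nu_k)_+\le\sum_k(M_{k,t}-m_{k,t-1})_+\le B/t.\tag{8}$$

**Errors in the order.** Let $Y_t$ be the total allocation at time $t$ to jobs that are placed ahead of some job with a strictly smaller cut-off.

The cap gives $(M_{k,s}/\nu_k-1)_+\le B/s$. So $\sum_{s\le t}(1-p_{k,s})$ lies between $N_{k,t}/\nu_k-BH$ and $N_{k,t}/\nu_k$. By Lemma 6, with probability at least $1-K/n$ we have $|S_{k,t}-N_{k,t}/\nu_k|\le g(N_{k,t})$ for all $k$ and $t$. On this event,
$$1/\nu_k\le U_{k,t}\le1/\nu_k+2g(N_{k,t})/N_{k,t}.$$
If $k$ precedes $j$ at time $t$ and $\nu_j<\nu_k$, it follows that $2g(N_{k,t-1})\ge(1/\nu_j-1/\nu_k)N_{k,t-1}$. This forces $N_{k,t-1}=O(B\log n)$, so each job contributes $O(B\log n)$ to $\sum_tY_t$. Off the event we use $Y_t\le1$. Therefore
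$$\mathbb E\sum_tY_t=O(B\log n).\tag{9}$$

**Failures of the easy jobs.** Call $k$ *easy* if $\nu_k<\nu_*$. The easy cut-offs sum to at most one. If an easy job $k$ is short, it receives everything left by the jobs ahead of it. The easy jobs among these take at most $1-\nu_k+B/t$ by (8), and the others take at most $Y_t$. Hence $p_{k,t}\le(Y_t+B/t)/\nu_k$.

By (9), job $k$ has $F_{\rm short}=O(B\log n)$, and Theorem 3 gives
$$F_k\le\kappa A\log n+O(\sqrt A\log n+A).\tag{10}$$
If $\ell=K$, the right side of (1) is zero and the proof is complete.

**The rest of the budget.** Suppose $\ell<K$ and let $V_t=1-\sum_{k\in\mathcal K}M_{k,t}\in[0,1]$. By (1), (8) and (10), it remains to prove that $\mathbb E\sum_tV_t=O(B\log n+A)$.

The cut-offs in $\mathcal K$ sum to more than one, so we may define $\rho\in(0,1)$ by $(1-\rho)\sum_{k\in\mathcal K}\nu_k=1$. At each step some $k\in\mathcal K$ has $M_{k,t}\le(1-\rho)\nu_k$. Every step is therefore of at least one of three types.

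1. Some job in $\mathcal K$ is short.
2. Some $k\in\mathcal K$ has $M_{k,t}=b_{k,t-1}\le(1-\rho)\nu_k$.
3. No job in $\mathcal K$ is short, and some $k\in\mathcal K$ has $M_{k,t}=(1+B/t)m_{k,t-1}\le(1-\rho)\nu_k$.

In a step of type 1 the budget is exhausted by the short job and those ahead of it, so $V_t\le Y_t$. By Theorem 4, the expected number of steps of type 2 is $O(A)$.

For type 3, consider the non-increasing sequence $\Phi_t=(1-\sum_{k\in\mathcal K}m_{k,t})_+$. By (8), $\Phi_{t-1}\le V_t+B/t$ at every step. In a step of type 3 we have $m_{j,t}\le M_{j,t}$ for all $j\in\mathcal K$, so $\sum_{j\in\mathcal K}m_{j,t}\le1$. With conditional probability at least $\rho$, job $k$ fails and $\Phi$ falls by at least $\nu_0B/t$. Summing by parts as in (7), the expected number of steps of type 3 is at most $(\mathbb E\sum_tV_t+BH)/(\rho\nu_0B)$.

Altogether,
$$\mathbb E\sum_tV_t\le O(B\log n+A)+\frac1{\rho\nu_0B}\,\mathbb E\sum_tV_t .$$
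For large $A$ the last coefficient is at most $1/2$, and the result follows. ∎

## 7 LOWER BOUNDS

Algorithm 1 is frugal in both senses at once. Either constraint alone forces the same leading term.

**Theorem 5.** *Let $\delta=\delta_n$ satisfy $L\to\infty$ and $\log L=o(\log n)$. Consider a sequence of algorithms, indexed by the horizon, that are $\delta$-frugal in mean, or are $\delta$-frugal in probability with $\delta\to0$. Fix $\nu_0<a<a'<\infty$. Then*
$$R_n\ge(\kappa-o(1))\,C(\nu)\,L\log n$$
*uniformly over $\nu\in[a,a']^K$ outside a set whose Lebesgue measure tends to zero. If $\log(1/\delta)/\log\log n\to\infty$, the exceptional set can be taken to be empty.*

The proof uses change of measure (Lai and Robbins, 1985) in the data-processing form of Garivier et al. (2019). The iterated logarithm comes from sharing one error allowance among many scales, as in Farrell (1964). The step that gives the exact constant is (11).

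*Proof.* Fix a job $k$ and all the other cut-offs, and omit the index $k$. By (1) and Fubini's theorem, it suffices to prove $F\ge(\kappa-o(1))L\log n$ for $\nu\in[a,a']$ outside a set of measure $o(1)$, uniformly in the other cut-offs. Since $\kappa<2$, we need only consider $\nu$ for which $F\le2L\log n$.

Let $\lambda$ be the measure $dv/v$ on $[L^2/n,1/L]$, whose total mass is $(1-o(1))\log n$. For $v$ in this range define
$$x=\frac\nu{1+v},\qquad x'=x\Big(1+\frac v{L^2}\Big),\qquad T_v=\Big\{t\in\mathbb N:\frac1{Lv}\le t\le\frac{L^2}v\Big\}.$$
For large $n$ we have $x\ge\nu_0$ and $T_v\subseteq\{1,\dots,n\}$.

Let $\mathbb P_y$ be the law of the whole interaction when the job has cut-off $y$. Let $\mathbb Q_v$ be the law when the job behaves as if its cut-off were $x$ in steps with $M_t\le x$, and $\nu$ in all other steps.

**Step 1: Information per failure.** The chain rule gives
$$\operatorname{KL}(\mathbb P_\nu,\mathbb Q_v)=\mathbb E_\nu\sum_t\mathbf 1\{M_t\le x\}\operatorname{kl}(M_t/\nu,M_t/x).$$
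Steps with $M_t=0$ contribute nothing. Otherwise put $u=\nu/M_t-1$. The condition $M_t\le x$ reads $v\le u$, and under it
$$\begin{aligned}\operatorname{kl}(M_t/\nu,M_t/x)&=p_t\Big[-\log\Big(1-\frac vu\Big)-\frac{\log(1+v)}u\Big]\\&\le p_t\Big[-\log\Big(1-\frac vu\Big)-\frac vu\Big]+p_t\frac{v^2}{2u}.\end{aligned}$$
The last bracket is non-negative, and its integral against $dv/v$ over $(0,u)$ is $\operatorname{Li}_2(1)-1=1/\kappa$, whatever the value of $u$. The integral of $v^2/(2u)$ against $dv/v$ over $(0,\min\{u,1/L\})$ is at most $1/L$. Hence
$$\int\operatorname{KL}(\mathbb P_\nu,\mathbb Q_v)\,d\lambda(v)\le\Big(\frac1\kappa+\frac1L\Big)F.\tag{11}$$

**Step 2: Separating events.** We construct events $E_v$ and measures $\omega_x$ on $\{1,\dots,n\}$ such that
$$\int\mathbb P_\nu(E_v^c)\,d\lambda(v)=o(\log n),\qquad\mathbb Q_v(E_v)\le L^3\,\omega_x(T_v).\tag{12}$$
Each $\omega_x$ will have mass at most $\delta$ and will depend on $(\nu,v)$ only through $x$.

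Let $J_v$ be the number of steps with $M_t\le x'$. In such a step $p_t\ge(1-L^{-2})v/(1+v)\ge v/2$. The integral of $J_v$ against $dv$ is therefore at most $2\sum_tp_t$. By Markov's inequality,
$$\int\mathbb P_\nu\Big\{J_v\ge\frac{L^2}{2v}\Big\}\,d\lambda(v)\le\frac{4F}{L^2}=o(\log n).\tag{13}$$

*Frugality in probability.* Let $\tau$ be the first step with $M_t>x$, or $\infty$ if there is none. Set $E_v=\{\tau\in T_v\}$ and $\omega_x(\{t\})=\mathbb P_x\{\tau=t\}$. The laws $\mathbb Q_v$ and $\mathbb P_x$ agree until the outcome at time $\tau$, so $\mathbb Q_v(E_v)=\omega_x(T_v)$.

At any allocation, the success probabilities under $\nu$ and $x$ differ by at most $v$. Coupling the two interactions therefore gives $\mathbb P_\nu\{\tau<1/(Lv)\}\le\delta+1/L=o(1)$. If instead $\tau>L^2/v$, then $J_v\ge L^2/(2v)$. Now (12) follows from (13).

*Frugality in mean.* Set $\omega_x(\{t\})=\mathbb E_x(M_t/x-1)_+$. Let $\sigma$ be the first $t\in T_v$ with
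$$\sum_{s\in T_v,\ s\le t}(M_s/x-1)_+\ge L^{-3},$$
or $\infty$ if there is none. Let $E_v$ be the event that $\sigma<\infty$ and the job succeeds in every step $s<\sigma$ with $M_s>x$.

This event is decided before the outcome at time $\sigma$. On it, each earlier outcome is at least as likely under $\mathbb P_x$ as under $\mathbb Q_v$. So by Markov's inequality,
$$\mathbb Q_v(E_v)\le\mathbb P_x(E_v)\le L^3\omega_x(T_v).$$

Call a step $s$ *high* if $s<\sigma$, $s\le L^2/v$ and $M_s>x'$. Fewer than $1/(Lv)$ steps precede $T_v$, and each high step in $T_v$ adds more than $v/L^2$ to the sum defining $\sigma$. There are thus at most $2/(Lv)$ high steps. If $E_v$ does not occur, then one of the following does.

- $\sigma=\infty$. Then $J_v\ge\lfloor L^2/v\rfloor-2/(Lv)\ge L^2/(2v)$, and (13) applies.
- The job fails in a high step. Being high is decided before the outcome, and a high step has $p_s\le v$. So this has $\mathbb P_\nu$-probability at most $2/L$.
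- The job fails in a step with $x<M_s\le x'$. This condition reads $p_s<v/(1+v)\le p_s/(1-L^{-2})$. For given $p_s$, the set of such $v$ has $\lambda$-measure at most $-2\log(1-L^{-2})\le4/L^2$. So the probability of this case integrates to at most $4F/L^2$.

Each case contributes $o(\log n)$ to the integral, which proves (12).

**Step 3: Sharing the allowance.** For fixed $t$, the set $\{v:t\in T_v\}$ has $\lambda$-measure at most $3\log L$. Changing variables from $\nu$ to $x$ gives
$$\int_a^{a'}\!\!\int\omega_{\nu/(1+v)}(T_v)\,d\lambda(v)\,d\nu\le2\int_{\nu_0}^{a'}\!\!\int\omega_x(T_v)\,d\lambda(v)\,dx\le6a'\delta\log L.$$
So the inner integral on the left is at most $L\delta$, except for $\nu$ in a set of measure at most $6a'(\log L)/L$.

Fix $\nu$ outside this set, and recall that $\delta=e^{-L}\log n$. By Markov's inequality, $\omega_x(T_v)\le L^2e^{-L}$ for all $v$ outside a set of $\lambda$-measure at most $(\log n)/L$. For these $v$, (12) gives $\mathbb Q_v(E_v)\le L^5e^{-L}$, and data processing gives
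$$\operatorname{KL}(\mathbb P_\nu,\mathbb Q_v)\ge\mathbb P_\nu(E_v)\log\frac1{\mathbb Q_v(E_v)}-\log2\ge\mathbb P_\nu(E_v)(L-5\log L)-\log2.$$
Integrating over these $v$ and using (11) and (12),
$$\Big(\frac1\kappa+\frac1L\Big)F\ge(1-o(1))L\log n .$$
This is the required bound.

If $\log(1/\delta)/\log\log n\to\infty$, then (12) already gives $\mathbb Q_v(E_v)\le L^3\delta=e^{-(1-o(1))L}$ for all $\nu$ and $v$. The same integration then applies with no exceptions. ∎

The optimistic algorithm of Lattimore et al. (2014), started from the lower bounds $\nu_0$, is $1/(nK)$-frugal in probability, as shown in their Section 6. Its regret is therefore at least $(\kappa-o(1))C(\nu)\log^2n$ for every $\nu\in(\nu_0,\infty)^K$.

The proof also applies along subsequences of horizons. If the worst-case expected waste is $o(\log n)$ along a subsequence, take $\delta$ to be the larger of that waste and one. Then $L\to\infty$, which rules out regret $O(\log n)$ on any set of positive measure on which $C(\nu)>0$. This is the third consequence stated in the introduction.

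## 8 CONCLUSIONS

We have determined the leading term of the regret under a limit on waste. The result covers expected waste from $e^{-n^{o(1)}}$ up to $o(\log n)$, and probabilities of waste from $e^{-n^{o(1)}}$ up to $o(1)$. The constant has a simple account. Integrated over all scales, a failure supplies $\pi^2/6$ units of evidence against smaller cut-offs, and the accompanying successes take one unit back.

Several questions remain. We do not know the exact constant when the allowed waste is a fixed multiple of $\log n$. Our lower-order terms have not been optimised, and we have not tested the algorithm at practical horizons. It would also be interesting to remove the need to know $n$, and to find what replaces $\pi^2/6-1$ when jobs consume several kinds of resource.

## A TECHNICAL INEQUALITIES

**Ville's inequality.** A non-negative supermartingale started at one ever reaches $y>0$ with probability at most $1/y$.

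**The dilogarithm.** For $y\in[0,1]$,
$$\operatorname{Li}_2(y)=\int_0^y-\log(1-s)\frac{ds}s=\sum_{j\ge1}\frac{y^j}{j^2}.$$
The series gives $\operatorname{Li}_2(y)\le\pi^2y/6$, with equality at $y=1$. For $\varepsilon\le1/2$, the integral gives $\pi^2/6-\operatorname{Li}_2(1-\varepsilon)\le2\varepsilon(1+\log(1/\varepsilon))$.

**Lemma 6.** *Let $X_1,\dots,X_n\in\{0,1\}$ be adapted, with conditional means $q_1,\dots,q_n$. Put $S_t=\sum_{s\le t}X_s$, $\mu_t=\sum_{s\le t}q_s$ and $c=\log(2n^2)$. With probability at least $1-1/n$, we have $|S_t-\mu_t|\le2\sqrt{c\mu_t}+c$ for all $t\le n$.*

*Proof.* For $|\theta|\le1$ we have $e^\theta-1-\theta\le\theta^2$, so $\exp(\theta(S_t-\mu_t)-\theta^2\mu_t)$ is a supermartingale. Apply Ville's inequality with $\theta=\pm1/j$ for $j=1,\dots,n$. With probability at least $1-2ne^{-c}=1-1/n$, this gives $|S_t-\mu_t|\le\mu_t/j+cj$ for all such $j$ and all $t$. Now take $j=\max\{1,\lceil\sqrt{\mu_t/c}\,\rceil\}$. ∎

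## References

F. Bachoc, N. Cesa-Bianchi, T. Cesari and R. Colomboni. Online budget allocation with censored semi-bandit feedback. arXiv:2508.05844, 2025.

Y. Dagan and K. Crammer. A better resource allocation algorithm with semi-bandit feedback. *ALT*, 2018. arXiv:1803.10415.

B. H. Eichhorn and S. Zacks. Sequential search of an optimal dosage, I. *Journal of the American Statistical Association*, 68, 1973.

R. H. Farrell. Asymptotic behavior of expected sample size in certain one sided tests. *Annals of Mathematical Statistics*, 35, 1964.

A. Garivier, P. Ménard and G. Stoltz. Explore first, exploit next: the true shape of regret in bandit problems. *Mathematics of Operations Research*, 44, 2019.

S. Jia, A. A. Li and R. Ravi. Markdown pricing under an unknown parametric demand model. arXiv:2312.15286, 2023.

T. L. Lai and H. Robbins. Asymptotically efficient adaptive allocation rules. *Advances in Applied Mathematics*, 6, 1985.

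T. Lattimore, K. Crammer and Cs. Szepesvári. Optimal resource allocation with semi-bandit feedback. *UAI*, 2014. arXiv:1406.3840.

T. Lattimore, K. Crammer and Cs. Szepesvári. Linear multi-resource allocation with semi-bandit feedback. *NIPS*, 2015.

H. Robbins. Statistical methods related to the law of the iterated logarithm. *Annals of Mathematical Statistics*, 41, 1970.

A. Verma, M. K. Hanawal, A. Rajkumar and R. Sankaran. Censored semi-bandits: a framework for resource allocation with censored feedback. *NeurIPS*, 2019.

I. Waudby-Smith and A. Ramdas. Estimating means of bounded random variables by betting. *Journal of the Royal Statistical Society, Series B*, 86, 2024.
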